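# Functional Regression with Nonstationarity and Persistent Error Contamination: The Response as Its Own Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regression of a scalar or functional response on a cointegrated functional time series that is observed with error. Autocovariance-based methods for this model need the measurement errors to be uncorrelated beyond a known lag. We ask what can be learned when the errors may be correlated at every lag and may have stochastic trends of their own. We obtain the identified set and propose a ridge estimator whose instruments are leads and lags of the response. Even a scalar response can identify an infinite-dimensional slope in this way. If the stationary part of the regressor is autoregressive with roots $\rho_j\sim cj^{-a}$, each of its slope coefficients can be estimated at the rate $T^{-1/2+o(1)}$. However, the number that can be estimated jointly has a sharp threshold at $\log T/\{2\mathrm B(1/a,1/2)\log\log T\}$, where $\mathrm B$ is the beta function. The proposed estimator reaches this threshold without knowing the roots or the number of trends.

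## 1 Introduction

Curves and densities used as regressors are usually reconstructed from incomplete records, and the reconstruction error makes covariance-based estimators of the slope inconsistent. One remedy restricts the covariance of the error (Chakraborty and Panaretos, 2017). Another uses a functional instrument (Florens and Van Bellegem, 2015; Benatia et al., 2017; Seong and Seo, 2025; Seo, 2026). With time series, the usual instrument is a lag of the regressor. Chen et al. (2022) obtain polynomial convergence rates in this way for stationary regressors with white-noise errors.

Nam and Seo (2025), hereafter NS, extend this approach to cointegrated regressors and use it to estimate the effect of the temperature distribution on economic growth. Their Assumption E allows serially correlated errors, provided that the correlation is exactly zero from a known lag $\kappa$ onward.

Their application suggests asking what happens without this condition. The temperature densities are computed from the grid cells observed in each year, and this coverage evolves over time (Nam and Seo, 2026). A region missing in one year is likely to be missing in the next. The resulting error may be as persistent as the signal, and it may drift. No lag of the regressor is then a valid instrument, and the observed variables need not even be cointegrated. Is the slope still identified, and how much of it can be estimated?

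We give three answers, for errors that are uncorrelated with the signal.

1. The identified set is determined by moment equations whose instruments are leads and lags of the *response*, together with two positivity conditions (Theorem 4.1). A ridge estimator consistently estimates the part of the slope that these equations determine (Theorem 4.2).
2. With a scalar response and a geometrically dependent Gaussian regressor, at most $O(\log T)$ directions of the slope can be estimated (Theorem 4.3). A functional response need not face this limit.
3. For autoregressive regressors, we find the number of estimable coefficients with its exact constant, together with the minimax rates for each coefficient and for the whole short-run slope (Theorem 5.1). One estimator attains all three. This is our main result.

In finite dimensions, identification of errors-in-variables models from their dynamics is a classical subject; see Maravall and Aigner (1976), Anderson and Deistler (1984) and Komunjer and Ng (2014). Using the response at other dates as an instrument is also a known idea (Biørn, 2000, 2014). Our estimator has the Tikhonov form used by Florens and Van Bellegem (2015), and Babii and Florens (2025) study such estimators when identification fails. The new difficulty here is that one scalar series must serve as the instrument for infinitely many regressors. To our knowledge, neither identification nor minimax rates have been established for this problem.

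The exact constant rests on an idea from approximation theory, the constrained equilibrium measure of Rakhmanov (1996). Kuijlaars and Van Assche (1999) use it for polynomials on infinite discrete sets, and Kuijlaars (2000) uses it to determine which eigenvalues the Lanczos method finds. We build the measure as a mixture of arcsine laws, in the manner of Buyarov and Rakhmanov (1999), and prove directly what we need.

Section 2 fixes notation and Section 3 states the model. Section 4 treats identification and estimation, Section 5 gives the sharp results, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H$ be a real separable Hilbert space, and let $\mathcal H_y$ be $\mathbb R$ or $\mathcal H$. We write $v\otimes w=\langle v,\cdot\rangle w$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. An operator from $\mathbb R$ to $\mathcal H$ is identified with its value at $1$. The positive constants $C$ and $c$ may change between occurrences.

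### 2.2 Cointegrated $\mathcal H$-valued time series

A *linear process* is a sequence $\sum_{j\in\mathbb Z}\Psi_j\varepsilon_{t-j}$, with iid centered Hilbert-valued innovations, whose *size* $(\sum_j\|\Psi_j\|_{\rm op})(\mathbb E\|\varepsilon_0\|^4)^{1/4}$ is finite.

We adopt the framework of Beare et al. (2017) and NS. The space $\mathcal H$ is the orthogonal sum of $\mathcal H^N$ and $\mathcal H^S$, with projections $P^N$ and $P^S$ and with $d_N=\dim\mathcal H^N<\infty$. Put
$$
A_k=\mathbb E[\Delta x_{t-k}\otimes\Delta x_t],\qquad \Omega=\sum_{k\in\mathbb Z}A_k,\qquad C_k^S=\mathbb E[P^Sx_{t-k}\otimes P^Sx_t].
$$
We call $x_t$ *cointegrated* if $(P^N\Delta x_t,P^Sx_t)$ is a linear process and $\operatorname{ran}\Omega=\mathcal H^N$. The stationary case $d_N=0$ is included.

## 3 Proposed model

We observe $(y_t,\tilde x_t)$ for $t=1,\dots,T$, where
$$
y_t=\mu+f(x_t)+u_t,\qquad \tilde x_t=x_t+e_t,
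$$
and $f:\mathcal H\to\mathcal H_y$ is Hilbert–Schmidt. NS call $f^N=fP^N$ the long-run response and $f^S=fP^S$ the short-run response.

**Assumption 1.**

(a) $x_t$ is cointegrated, and $(P^N\Delta x_t,P^Sx_t,\Delta e_t,u_t)$ is a linear process.

(b) $u_t$ is serially uncorrelated with covariance $\Sigma_u$. The processes $\Delta x_t$, $\Delta e_t$ and $u_t$ are mutually uncorrelated at all leads and lags.

Part (a) restricts only $\Delta e_t$. The error may therefore be autoregressive, fractionally integrated of any order in $[0,1]$, or a random walk. Part (b) says that the measurement error is classical. It replaces Assumption E of NS, and Remark 4.2 explains how it can be relaxed. As in NS, any measurement error in $y_t$ is part of $u_t$ and must be serially uncorrelated.

## 4 Identification and estimation

### 4.1 Response-based instruments

Since $\Delta y_t-f\Delta\tilde x_t=\Delta u_t-f\Delta e_t$, Assumption 1(b) gives
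$$
\mathbb E[\Delta y_{t-k}\otimes(\Delta y_t-f\Delta\tilde x_t)]=
\begin{cases}2\Sigma_u,&k=0,\\-\Sigma_u,&|k|=1,\\0,&|k|\ge2.\end{cases}\tag{1}
$$
To eliminate $\Sigma_u$, define for $k\ne0$
$$
z_{t,k}=\Delta y_{t-k}+\tfrac12 1\{|k|=1\}\Delta y_t,\qquad
\Gamma_k=\mathbb E[z_{t,k}\otimes\Delta\tilde x_t],\qquad R_k=\mathbb E[z_{t,k}\otimes\Delta y_t].
$$
Then
$$
R_k=f\Gamma_k,\qquad \Gamma_k=\big(A_k+\tfrac12 1\{|k|=1\}A_0\big)f^*.\tag{2}
$$
Neither operator depends on the law of $e_t$. Let $\mathcal H^I$ be the closed span of the ranges of the $\Gamma_k$, and let $P^I$ be the projection onto it.

We call a Hilbert–Schmidt operator $b$ *admissible* if $(bX_t'+\Delta u_t',\,X_t'+E_t')$ has the same autocovariances as $(\Delta y_t,\Delta\tilde x_t)$ for some mutually uncorrelated stationary processes $X',E',u'$, with $u'$ serially uncorrelated. The effect $f(\zeta)$ is *identified* if all admissible operators agree at $\zeta$.

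Let $F(\lambda)$ be $2\pi$ times the spectral density of $(\Delta y_t,\Delta\tilde x_t)$, and put
$$
\Sigma(b)=\tfrac12\mathbb E[\Delta y_t\otimes(\Delta y_t-b\Delta\tilde x_t)],\qquad
F_b(\lambda)=F(\lambda)-|1-e^{i\lambda}|^2\operatorname{diag}(\Sigma(b),0).
$$

**Theorem 4.1.** *Let Assumption 1 hold.*

*(i) An operator $b$ is admissible if and only if $bP^I=fP^I$, $\Sigma(b)$ is self-adjoint and nonnegative, and $F_b(\lambda)\ge0$ for all $\lambda$.*

*(ii) If $\mathcal H_y=\mathbb R$ and $\Sigma_u>0$, then $f(\zeta)$ is identified if and only if $\zeta\in\mathcal H^I$.*

*(iii) We have $\operatorname{ran}(\Omega f^*)\subset\mathcal H^I$, and this range is $\mathcal H^N$ if $f$ is injective on $\mathcal H^N$. If $f$ is injective and $C_\kappa^S$ is injective on $\mathcal H^S$ for some $\kappa\ge1$, then $\mathcal H^I=\mathcal H$.*

Injectivity of $C_\kappa^S$ is the rank condition in Assumption 3(a) of NS. Under that condition, an injective slope is thus identified without any cutoff on the autocorrelations of the error.

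### 4.2 Proposed estimator

Stack the instruments as $z_t=(z_{t,k})_{1\le|k|\le L}\in\mathcal H_y^{2L}$. Let $\widehat\Gamma$ and $\widehat R$ be the averages of $z_t\otimes\Delta\tilde x_t$ and $z_t\otimes\Delta y_t$ over $L+2\le t\le T-L$, and let $\Gamma$ and $R$ be their expectations. For $\alpha>0$, the estimator is
$$
\widehat f=\widehat R\,\widehat\Gamma^*(\widehat\Gamma\widehat\Gamma^*+\alpha I)^{-1}.
$$
It requires neither $d_N$ nor an estimate of $P^N$. Its accuracy in a direction $\zeta$ is governed by the norm
$$
\omega(\zeta)=\min_{\phi\in\mathcal H_y^{2L}}\big(\|\zeta-\Gamma\phi\|^2+\alpha\|\phi\|^2\big)^{1/2}\le\|\zeta\|.
$$

**Theorem 4.2.** *Let Assumption 1 hold, with $1\le L\le T/6$ and $\alpha\ge L/T$. There is a random variable $Z_T$ with $\mathbb EZ_T\le C$ such that*
$$
\|\widehat f(\zeta)-f(\zeta)\|\le Z_T\,\omega(\zeta)\quad\text{for all }\zeta\in\mathcal H.\tag{3}
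$$
*Moreover, for any orthonormal basis $\{w_l\}$ of $\mathcal H_y$,*
$$
\mathbb E\|\widehat f-fP^I\|_{\rm HS}\le C\Big(\frac{L}{T\alpha}\Big)^{1/2}+C\Big(\sum_l\omega^2(P^If^*w_l)\Big)^{1/2}.\tag{4}
$$
*The constant $C$ depends only on upper bounds for $\|f\|_{\rm op}$ and the size in Assumption 1(a). The right side of (4) tends to zero if $L\to\infty$, $\alpha\to0$ and $L/(T\alpha)\to0$.*

**Remark 4.1.** Suppose that $\|A_k\|_{\rm op}$ decays geometrically, and take $L=\lceil\log^2T\rceil$ and $\alpha=L/T$. For $\zeta=\Omega f^*w$, the choice $\phi=(w,\dots,w)$ and (2) give $\omega(\zeta)=O(T^{-1/2}\log^2T)$. If $f$ is injective on $\mathcal H^N$, every long-run effect is therefore estimated at this rate, even when trends in $e_t$ destroy cointegration between the observed variables.

**Remark 4.2.** The proof of Theorem 4.2 uses Assumption 1(b) only through $R=f\Gamma$. Suppose instead that $u_t$ is uncorrelated with $(u_s,P^N\Delta x_s,P^Sx_s)$ for $s<t$, and that $e_t$ is stationary and uncorrelated with these variables for $s\le t-\kappa$, where $\kappa\ge1$. Then $R_k=f\Gamma_k$ for $k>\kappa$. The theorem remains true when $z_t$ and $\mathcal H^I$ are built from these lags alone.

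### 4.3 A limit for scalar responses

The next result shows that a scalar response carries little information, for a broad class of regressor dynamics.

**Theorem 4.3.** *Let Assumption 1 hold with $\mathcal H_y=\mathbb R$, $\Sigma_u>0$, and $x,e,u$ independent and Gaussian. Suppose that the autocovariances of $(P^N\Delta x_t,P^Sx_t)$ decay geometrically. Suppose also that the spectral density of $Q_t=(P^N\Delta x_t,f(P^Sx_t))$ is uniformly positive definite on $\mathcal H^N\times\mathbb R$.*

*Then there are a constant $C$ and a decomposition $\tilde x_t=x_t'+e_t'$ with the following properties.*

*(i) The processes $x',e',u$ satisfy Assumption 1, $e_t'-e_t$ is stationary, and $f(x_t')=f(x_t)$.*

*(ii) For $T\ge2$, every subspace of $\mathcal H^S$ of dimension at least $C\log T$ contains a unit vector $v$ such that the samples generated from $(x',e',u)$ by the slopes $f$ and $f+\langle v,\cdot\rangle$ are within $1/T$ in total variation.*

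The two slopes differ by one at $v$, yet no test can tell them apart. Knowing that the errors are stationary does not help, because $e'$ is stationary whenever $e$ is.

## 5 Sharp results for autoregressive regressors

### 5.1 The class of models

We now find the exact limit for regressors with autoregressive scores, a structure that NS also use in their simulations.

**Assumption 2.** $\mathcal H_y=\mathbb R$, and the following hold.

(a) $P^Sx_t=\sum_{j\ge1}\xi_{j,t}v_j$ for an orthonormal basis $\{v_j\}$ of $\mathcal H^S$, where $\xi_{j,t}=\rho_j\xi_{j,t-1}+\sigma_j\varepsilon_{j,t}$. The processes $P^N\Delta x_t,\varepsilon_{1,t},\varepsilon_{2,t},\dots$ are mutually uncorrelated white noises, and $\mathbb E\varepsilon_{j,t}^2=1$.

(b) $\rho_1<1$, and for some $a>0$ and $c_\rho>0$ we have $j^a\rho_j\to c_\rho$ and $\inf_jj^{a+1}(\rho_j-\rho_{j+1})>0$.

Substituting the autoregressive autocovariances in (2) gives $\Gamma_{-k}=\Gamma_k$ and
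$$
\sum_{l=1}^k\Gamma_l=\tfrac12\Omega f^*+\sum_{j\ge1}g_j\rho_j^k\,v_j,\qquad g_j=\frac{f(v_j)\sigma_j^2}{1+\rho_j},\qquad k\ge1.\tag{5}
$$
Combining instruments therefore amounts to evaluating a polynomial at the roots $\rho_j$, with the trends acting as one more root at $1$. If $f(v_j)=0$, then $v_j\perp\mathcal H^I$, so some lower bound on the coefficients is needed. Ours allows any subexponential decay.

Fix $\Omega$, $f^N$, $\{\rho_j,v_j\}$ and $\delta\in(0,1/2]$. Fix also square-summable sequences $\beta_j\neq0$ and $s_j>0$ with $\log|\beta_js_j|=o(j)$. Let $\mathcal P$ consist of all models that satisfy Assumptions 1 and 2, have size at most $C_0$, and obey
$$
|f(v_j)/\beta_j-1|\le\delta,\qquad \tfrac12\le\sigma_j^2/s_j^2\le2\qquad(j\ge1).
$$

We take $C_0$ large enough for $\mathcal P$ to contain the following Gaussian models $\mathbb P_\tau$, indexed by sequences with $|\tau_j|\le\delta$. Set $\mu=0$, $P^Nx_0=0$, $\Sigma_u=1$ and
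$$
f(v_j)=\beta_j(1+\tau_j),\qquad \sigma_j^2=s_j^2/(1+\tau_j).
$$
The error $e_t$ lies in $\mathcal H^S$. Its scores are independent stationary autoregressions with roots $\rho_j$ and innovation variances $3s_j^2-\sigma_j^2$.

Under $\mathbb P_\tau$, the law of $\tilde x$ does not depend on $\tau$. Put $\pi_j=1/\{3(1+\tau_j)\}$. Then $\xi_{j,t}-\pi_j\langle\tilde x_t,v_j\rangle$ is independent of the process $\tilde x$, and it is autoregressive with root $\rho_j$ and innovation variance $\sigma_j^2(1-\pi_j)$. Hence
$$
y_t=f^N(\tilde x_t)+\tfrac13\sum_j\beta_j\langle\tilde x_t,v_j\rangle+r_t,\tag{6}
$$
where the Gaussian process $r$ is independent of $\tilde x$ and
$$
\mathbb E[r_tr_{t-k}]=1\{k=0\}+\sum_jq_j\big(\tfrac23+\tau_j\big)\rho_j^{|k|},\qquad q_j=\frac{\beta_j^2s_j^2}{1-\rho_j^2}.\tag{7}
$$
By (6), the moment equations that use $P^S\tilde x_{t-\kappa}$ as the instrument are solved by the attenuated coefficients $\beta_j/3$, for every $\kappa\ge0$. In these models, changing the lag neither removes the bias nor reveals it.

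### 5.2 The number of estimable coefficients

Write $\mathrm B=\mathrm B(1/a,1/2)$ and
$$
n_T=\frac{\log T}{2a\log\log T},\qquad J_T=\frac{\log T}{2\,\mathrm B\log\log T}.
$$
We use three losses:
$$
\ell_j(h)=|h(v_j)|,\qquad \ell_{\le K}(h)=\max_{j\le K}|h(v_j)/\beta_j|,\qquad \ell_S(h)=\|hP^S\|_{\rm op}.
$$
Let $\mathcal R_T(\ell)=\inf_{\check f}\sup_{\mathcal P}\mathbb E\,\ell(\check f-f)$ be the minimax risk. The estimators $\check f$ may use every quantity fixed in the definition of $\mathcal P$.

Let $\widehat{\mathcal R}_T(\ell)=\sup_{\mathcal P}\mathbb E\,\ell(\widehat f-f)$ be the maximal risk of the proposed estimator with
$$
L=\lceil\log T\rceil,\qquad \alpha=T^{-1}\exp(\sqrt{\log T}).
$$
This tuning depends on $T$ alone.

**Theorem 5.1.** *The following hold as $T\to\infty$.*

*(i) Fix $\epsilon\in(0,1)$. For some $c>0$,*
$$
\begin{aligned}
\widehat{\mathcal R}_T(\ell_{\le K})&=O(e^{-cJ_T})&&\text{if }K\le(1-\epsilon)J_T,\\
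\mathcal R_T(\ell_{\le K})&\to\delta&&\text{if }K\ge(1+\epsilon)J_T.
\end{aligned}
$$

*(ii) Uniformly in $j\le J_T$, both $\mathcal R_T(\ell_j)$ and $\widehat{\mathcal R}_T(\ell_j)$ equal $T^{-1/2}\rho_j^{-(1+o(1))n_T}$.*

*(iii) If $|\beta_j|\asymp j^{-\varsigma}$ with $\varsigma>1/2$, both $\mathcal R_T(\ell_S)$ and $\widehat{\mathcal R}_T(\ell_S)$ are of exact order $(\log\log T/\log T)^{\varsigma-1/2}$.*

*All the lower bounds hold already for the family $\{\mathbb P_\tau\}$.*

The limit $\delta$ in (i) is the maximal risk of the guess $\check f(v_j)=\beta_j$, which ignores the data. The minimax risk thus passes from zero to its trivial value at $J_T$.

By (ii), a fixed coefficient has minimax rate $T^{-1/2+o(1)}$, although the loss relative to $T^{-1/2}$ exceeds every power of $\log T$. For $j\asymp(\log T)^{b}$ with $0<b<1$, the rate is $T^{-(1-b)/2+o(1)}$.

**Remark 5.1.** The proof shows that polynomials of degree about $n_T$ can be used in (5) before sampling noise dominates. Counting equations would then suggest that $n_T$ coefficients are estimable. The true number is smaller by the factor $a/\mathrm B$, which is $1/2$ for $a=1$ and $2/\pi$ for $a=2$. The remaining zeros of the polynomial are needed to suppress the infinitely many small roots.

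**Remark 5.2.** A functional response can change the order of magnitude. Keep Assumption 2(a), but let $f(v_j)=b_jw_j$ with $b_j\neq0$, where the $w_j$ are orthonormal and orthogonal to $f(\mathcal H^N)$. Then $\Gamma_1w_j=b_j\sigma_j^2\rho_j(1+\rho_j)^{-1}v_j$. With $L=1$ and $\alpha=1/T$, (3) gives
$$
\|\widehat f(v_j)-f(v_j)\|\le\frac{2Z_T}{\sqrt T\,|b_j|\sigma_j^2\rho_j}\quad\text{for all }j.
$$
Each coefficient is now estimated at the rate $T^{-1/2}$. If $b_j$, $\sigma_j$ and $\rho_j$ decay polynomially, the number recovered with vanishing relative error is at least a power of $T$.

## 6 Concluding remarks

When measurement errors are classical, a cutoff on their autocorrelations is often unnecessary for identification, because the response supplies its own instruments. The cost of dropping the cutoff depends on the response. A functional response can retain root-$T$ estimation of each coefficient. For a scalar response with autoregressive scores, each coefficient is estimated almost as fast, but only $J_T$ of them can be estimated jointly. Since $J_T$ grows so slowly, a detailed estimate of the short-run slope in that setting must rely on further restrictions, such as Assumption E. Our results concern identification and risk; we have not derived a limiting distribution for $\widehat f$.

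# Appendix

## A Mathematical preliminaries

Let $\{\rho_j\}$ satisfy Assumption 2(b). For a finite set $S\subset\mathbb N$ and $i\in\mathbb N$, put
$$
W_S(i)=\prod_{l\in S\setminus\{i\}}|\rho_i-\rho_l|.
$$
Summing the gaps, and using $1-x^a\ge\min(a,1)(1-x)$ on $[0,1]$, we obtain
$$
C^{-1}i^{-a}(l-i)/l\le\rho_i-\rho_l\le Ci^{-a}\qquad(i<l).\tag{A.1}
$$
We also use the bound $\sum_{k\le n}\log(n/k)\le n$ repeatedly.

**Lemma A.1.** *If $S=\{1,\dots,n\}$, then $\log W_S(j)=(1+o(1))\,n\log\rho_j$ as $n\to\infty$, uniformly in $j\le n$.*

**Proof.** We have
$$
\log W_S(j)=(n-1)\log\rho_j+\sum_{l\in S\setminus\{j\}}\log|1-\rho_l/\rho_j|.
$$
By (A.1), the $l$th summand is at most $C+a\log(n/l)+\log(n/|l-j|)$ in absolute value. The sum is therefore $O(n)$, uniformly in $j$. For fixed $j$ it is $o(n)$, because the summands tend to zero. Since $|\log\rho_j|\to\infty$ as $j\to\infty$, these two bounds give the claim. $\square$

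**Lemma A.2.** *For each $\eta\in(0,1)$ there are constants $M,C,c>0$ and, for all large $m$, sets $S^+$ and $S^-$ with $\{1,\dots,m\}\subset S^\pm\subset\{1,\dots,Mm\}$, such that the following hold.*

*(a) For all $j\le(1-\eta)m$ and $i>m$,*
$$
W_{S^+}(i)\le e^{-cm}W_{S^+}(j),\qquad \log W_{S^+}(j)\ge-\mathrm B\,m\log m-Cm.
$$

*(b) For all $i>(1+\eta)m$,*
$$
W_{S^-}(m)\le e^{-cm}W_{S^-}(i),\qquad \log W_{S^-}(m)\le-(1-\eta)\mathrm B\,m\log m+Cm.
$$

**Proof.** For a function $\theta:(0,\infty)\to[0,1]$, define its potential by
$$
U(u)=\int_0^\infty\log|u^{-a}-w^{-a}|\,\theta(w)\,dw,\qquad 0<u\le\infty.
$$

*Step 1: two densities.* Let $Y$ have the arcsine law on $(0,1)$. The classical formula for its logarithmic potential is
$$
\mathbb E\log|x-Y|=-\log4+2\operatorname{arccosh}\sqrt{\max(x,1)},\qquad x\ge0.
$$
The variable $sY^{-1/a}$ has density $p_s(w)=\frac a{\pi w}\{(w/s)^a-1\}^{-1/2}$ on $w>s$. For a bounded function $\psi$ with bounded support, let $\theta=(\mathrm B/a)\int_0^\infty\psi(s)p_s\,ds$. Then
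$$
\int\theta=\frac{\mathrm B}a\int\psi,\qquad
U(u)=U(\infty)+\frac{2\mathrm B}a\int_u^\infty\psi(s)\operatorname{arccosh}\{(s/u)^{a/2}\}\,ds.\tag{A.2}
$$
The choice $\psi=1_{(0,b]}$ gives $\theta(w)=H(b/w)$, where
$$
H(x)=\frac{\mathrm B}\pi\int_0^{\min(x,1)}(t^{-a}-1)^{-1/2}dt\asymp\min(x,1)^{1+a/2}.
$$
Moreover,
$$
H(1)=\frac{\mathrm B(1/a,1/2)\,\mathrm B(1/a+1/2,1/2)}{\pi a}=1.
$$

Take $\psi^+=1_{(0,1]}$ and $\psi^-=1_{(0,1]}-\nu1_{(1,1+\eta]}$. The corresponding functions are
$$
\theta^+(w)=H(1/w),\qquad\theta^-(w)=H(1/w)-\nu\{H((1+\eta)/w)-H(1/w)\}.
$$
Both equal one on $(0,1]$. Since $H((1+\eta)x)\le CH(x)$, a small enough $\nu\in(0,1/2]$ ensures that
$$
0\le\theta^-(w)\le\theta^+(w)\le\min(1,Cw^{-1-a/2}).
$$
By (A.2), their potentials and masses satisfy
$$
\inf_{(0,1-\eta]}U^+>\sup_{[1,\infty]}U^+,\qquad U^-(1)<\inf_{[1+\eta,\infty]}U^-,\qquad
\int\theta^+\le\frac{\mathrm B}a,\qquad\int\theta^->(1-\eta)\frac{\mathrm B}a.\tag{A.3}
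$$

*Step 2: truncation.* We claim that (A.3) survives when $\theta^\pm$ is replaced by $\theta^\pm1_{(0,M]}$ for a large integer $M$.

If $u^{-a}\ge2$, the truncated potential is at least
$$
\int_0^1\log|u^{-a}-w^{-a}|\,dw\ge a\log(1/u)-C,
$$
for every $M\ge1$. It thus suffices to consider $u\ge u_0$ for a small fixed $u_0>0$.

For such $u$ and for $w\ge1$,
$$
\big|\log|u^{-a}-w^{-a}|\big|\le C+a\log w+1\{u/2<w<2u\}\log\frac{2u}{|u-w|}.
$$
The integral of the right side against $w^{-1-a/2}$ over $w>M$ is $O(M^{-a/2}\log M)$, uniformly in $u\in[u_0,\infty]$. This proves the claim. From now on, $\theta$ denotes either truncated function and $U$ its potential.

*Step 3: discretization.* Put $G(l)=\lfloor m\int_0^{l/m}\theta\rfloor$ and $S=\{l\ge1:G(l)>G(l-1)\}$. Because $0\le\theta\le1$, we have $|S\cap[1,l]|=G(l)$. Hence $\{1,\dots,m\}\subset S\subset\{1,\dots,Mm\}$, and the measure with mass $1/m$ at each point of $S/m$ converges weakly to $\theta(w)\,dw$. Define
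$$
D_m(i)=\frac1m\sum_{l\in S\setminus\{i\}}\log\frac{m^a|\rho_i-\rho_l|}{c_\rho}.
$$
With $U(0)=\infty$, we claim that along any subsequence
$$
i_m/m\to u\in[0,\infty]\quad\Longrightarrow\quad D_m(i_m)\to U(u).\tag{A.4}
$$

Let $u>0$ and fix a small $\epsilon>0$. Consider first the indices with $l/m\ge\epsilon$ and $|l/m-u|\ge\epsilon$. Their summands differ from $\log|u^{-a}-(l/m)^{-a}|$ by $o(1)$ uniformly, so weak convergence applies to this part of the sum. By (A.1), each remaining summand is at most
$$
C+a|\log(l/m)|+1\{u<\infty\}\,\big|\log(|l-i_m|/m)\big|
$$
in absolute value, where $C$ may depend on $u$. These summands contribute $O(\epsilon\log(1/\epsilon))$ to $D_m(i_m)$. Letting $\epsilon\to0$ proves (A.4) for $u>0$.

If $u=0$, then (A.1) gives $m^a|\rho_{i_m}-\rho_l|\ge c(m/i_m)^a|l-i_m|/(Mm)$. Hence $D_m(i_m)\ge(a/2)\log(m/i_m)-C\to\infty$, which completes the proof of (A.4).

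Since $[0,\infty]$ is compact, (A.3) and (A.4) give, for some $c>0$ and all large $m$,
$$
\begin{aligned}
\min_{j\le(1-\eta)m}D_m(j)&\ge\sup_{i>m}D_m(i)+2c&&\text{for }S^+,\\
D_m(m)&\le\inf_{i>(1+\eta)m}D_m(i)-2c&&\text{for }S^-.
\end{aligned}
$$
By (A.4), the first left side is bounded below and the second is bounded above. Finally, uniformly in $i$,
$$
\log W_S(i)=mD_m(i)-|S|\log(m^a/c_\rho)+O(\log m),\qquad |S|=\Big\lfloor m\int\theta\Big\rfloor.
$$
Together with the mass bounds in (A.3), this proves (a) and (b). $\square$

## B Proofs

### B.1 Proofs of the results in Section 4

**Proof of Theorem 4.1.** (i) Let $b$ be admissible. Applying (1) to the primed processes gives $R_k=b\Gamma_k$ and shows that $\Sigma(b)$ is the covariance of $u_t'$. Thus $bP^I=fP^I$. Also, $F_b/2\pi$ is the spectral density of $(bX_t',X_t'+E_t')$, so $F_b\ge0$.

Conversely, suppose that the three conditions hold. Let $(V_t,\widetilde X_t)$ be a centered stationary Gaussian process with spectral density $F_b/2\pi$. The equations $R_k=b\Gamma_k$ and the definition of $\Sigma(b)$ say that (1) holds with $(b,\Sigma(b))$ in place of $(f,\Sigma_u)$. It follows that
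$$
\mathbb E[V_{t-k}\otimes(V_t-b\widetilde X_t)]=0\quad\text{for every }k.
$$
Put $X_t'=\mathbb E[\widetilde X_t\mid V_s,\,s\in\mathbb Z]$ and $E_t'=\widetilde X_t-X_t'$. By Gaussianity, the processes $X'$ and $E'$ are independent and $bX_t'=V_t$. Adding an independent white noise $u'$ with covariance $\Sigma(b)$ shows that $b$ is admissible.

(ii) Sufficiency follows from (i). If $\zeta\notin\mathcal H^I$, put $b_s=f+s\langle(I-P^I)\zeta,\cdot\rangle$. The number $\Sigma(b_s)$ is affine in $s$ and equals $\Sigma_u>0$ at $s=0$. It therefore lies in $[0,\Sigma_u]$ for some $s\ne0$. For this $s$ we have $F_{b_s}\ge F_f\ge0$. Hence $b_s$ is admissible, while $b_s(\zeta)\ne f(\zeta)$.

(iii) By (2), $\sum_{k\ne0}\Gamma_k=\Omega f^*$, which gives the inclusion. If $f$ is injective on $\mathcal H^N$, then $\ker(f\Omega)=\mathcal H^S$, and so $\operatorname{ran}(\Omega f^*)=\mathcal H^N$.

Now let $f$ be injective and let $v\perp\mathcal H^I$. Then $v\in\mathcal H^S$. For $k\ge2$ we have $fA_kv=\Gamma_{-k}^*v=0$, and hence
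$$
(2C_k^S-C_{k-1}^S-C_{k+1}^S)v=P^SA_kv=0.
$$
Thus $C_k^Sv$ is affine in $k\ge1$. It also tends to zero, so it vanishes for all $k\ge1$. Injectivity of $C_\kappa^S$ gives $v=0$. $\square$

**Proof of Theorem 4.2.** Let $\mathcal E_t=\sum_j\Psi_j\varepsilon_{t-j}$ be the process in Assumption 1(a). For each fixed $d$, the centered versions of $\varepsilon_{t-d}\otimes\varepsilon_t$ are orthogonal across $t$ in the mean-square Hilbert–Schmidt inner product. Their second moments are at most $\mathbb E\|\varepsilon_0\|^4$.

By Minkowski's inequality, an average of $N$ consecutive terms $\mathcal E_{t-k}\otimes\mathcal E_t$ therefore has mean squared error at most $(\sum_j\|\Psi_j\|_{\rm op})^4\,\mathbb E\|\varepsilon_0\|^4/N$, for every $k$. Each of the $2L$ blocks of $\widehat\Gamma$ and $\widehat R$ is a bounded linear function of boundedly many such averages, with $N\ge T/2$. Hence
$$
\mathbb E\|\widehat\Gamma-\Gamma\|_{\rm HS}^2+\mathbb E\|\widehat R-R\|_{\rm HS}^2\le CL/T.\tag{B.1}
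$$
Since $R=f\Gamma=fP^I\Gamma$, the operators $\Xi=\widehat R-f\widehat\Gamma$ and $\Xi_0=\widehat R-fP^I\widehat\Gamma$ also have mean squared Hilbert–Schmidt norm at most $CL/T$.

Define $\widehat\omega$ as $\omega$ with $\widehat\Gamma$ in place of $\Gamma$, and put $\widehat G=\widehat\Gamma\widehat\Gamma^*+\alpha I$. The minimum defining $\widehat\omega(\zeta)$ is attained at $\widehat\phi=\widehat\Gamma^*\widehat G^{-1}\zeta$, and $\zeta-\widehat\Gamma\widehat\phi=\alpha\widehat G^{-1}\zeta$. Evaluating the same objective at the minimizer for $\omega(\zeta)$ gives
$$
\widehat\omega(\zeta)\le\big(1+\alpha^{-1/2}\|\widehat\Gamma-\Gamma\|_{\rm op}\big)\,\omega(\zeta).\tag{B.2}
$$
Now $\widehat f(\zeta)-f(\zeta)=\Xi\widehat\phi-f(\zeta-\widehat\Gamma\widehat\phi)$. Thus (3) holds with
$$
Z_T=\big(\|f\|_{\rm op}+\alpha^{-1/2}\|\Xi\|_{\rm op}\big)\big(1+\alpha^{-1/2}\|\widehat\Gamma-\Gamma\|_{\rm op}\big).
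$$
The Cauchy–Schwarz inequality and $\alpha\ge L/T$ give $\mathbb EZ_T\le C$.

Next, $\widehat f-fP^I=\Xi_0\widehat\Gamma^*\widehat G^{-1}-\alpha fP^I\widehat G^{-1}$. The first term has Hilbert–Schmidt norm at most $\alpha^{-1/2}\|\Xi_0\|_{\rm HS}$. The squared norm of the second is
$$
\sum_l\|\alpha\widehat G^{-1}P^If^*w_l\|^2\le\sum_l\widehat\omega^2(P^If^*w_l).
$$
With (B.1) and (B.2), this gives (4).

Finally, if $L\to\infty$ and $\alpha\to0$, then $\omega(\zeta)\to0$ for every $\zeta\in\mathcal H^I$. Since $\sum_l\|f^*w_l\|^2<\infty$, dominated convergence proves the last assertion. $\square$

**Proof of Theorem 4.3.** Put
$$
\bar x_t=\mathbb E[P^Sx_t\mid Q_s,\,s\in\mathbb Z],\qquad x_t'=P^Nx_t+\bar x_t,\qquad e_t'=e_t+P^Sx_t-\bar x_t.
$$
The spectral density of $Q$ has a smooth inverse, so $\bar x$ is an absolutely summable filter of $Q$. This gives Assumption 1(a). The process $\Delta x'$ is a function of $Q$, while $Q$, $e'$ and $u$ are independent. This gives Assumption 1(b). Since $f(P^Sx_t)$ is a coordinate of $Q_t$, we have $f(\bar x_t)=f(P^Sx_t)$. Part (i) follows.

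For $v\in\mathcal H^S$, the variable $\langle v,\bar x_t\rangle$ is the linear projection of $\langle v,x_t\rangle$ on the process $Q$. The lower bound on the spectral density of $Q$ therefore gives
$$
\mathbb E\langle v,\bar x_t\rangle^2\le C\sum_{k\in\mathbb Z}\big\|\mathbb E[\langle v,x_t\rangle Q_{t-k}]\big\|^2.
$$
Any subspace of dimension greater than $(2n+1)(d_N+1)$ contains a unit vector $v$ for which the terms with $|k|\le n$ vanish. The right side is then at most $Ce^{-cn}$.

Changing the slope from $f$ to $f+\langle v,\cdot\rangle$ adds $\langle v,\bar x_t\rangle$ to $y_t$ and leaves $\tilde x_t$ unchanged. Conditioning on $(x,e)$ shows that the Kullback–Leibler divergence between the two samples is at most $CTe^{-cn}/\Sigma_u$. This is below $T^{-2}$ when $n$ is a large multiple of $\log T$. Pinsker's inequality gives (ii). $\square$

### B.2 Proof of Theorem 5.1

All estimates below are uniform over $\mathcal P$. We use three elementary facts.

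- Uniformly in $j\le n$, each of $|\beta_j|$, $|g_j|$, $q_j$, $\rho_j$ and $\rho_j-\rho_{j+1}$ has logarithm $o(n)$.
- If $|S|=n$, then $\prod_{l\in S}(1\pm\rho_l)=e^{o(n)}$, because $\rho_l$ decreases to zero.
- We have $\sqrt\alpha=T^{-1/2}e^{o(n_T)}$ and $n_T=o(L)$. Also, $an_T\log n_T\sim\mathrm BJ_T\log J_T\sim\frac12\log T$.

**Upper bounds.** Let $S\supset\{1,\dots,j\}$ have $n\le L-1$ elements. Define
$$
p(z)=\frac{z(1-z)}{g_j\rho_j(1-\rho_j)}\prod_{l\in S\setminus\{j\}}\frac{z-\rho_l}{\rho_j-\rho_l}=\sum_{k=1}^{n+1}p_kz^k.
$$
Put $\phi_l=\sum_{k\ge l}p_k$ for $1\le l\le n+1$, and $\phi_l=0$ otherwise. Since $p(1)=0$, (5) gives
$$
\Gamma\phi=\sum_ig_ip(\rho_i)v_i=v_j+\sum_{i\notin S}g_ip(\rho_i)v_i.
$$
Here $\sum_ig_i^2\le C$, and $|p(\rho_i)|\le e^{o(n)}W_S(i)/W_S(j)$ for $i\notin S$. Moreover,
$$
\|\phi\|\le\sqrt{n+1}\sum_k|p_k|\le\frac{2\sqrt{n+1}\prod_{l\in S}(1+\rho_l)}{|g_j|\rho_j(1-\rho_j)W_S(j)}=\frac{e^{o(n)}}{W_S(j)}.
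$$
Consequently,
$$
\omega(v_j)\le e^{o(n)}\,\frac{\sup_{i\notin S}W_S(i)+\sqrt\alpha}{W_S(j)}.\tag{B.3}
$$

*Part (i).* Take $\eta=\epsilon/2$ and $m=\lceil(1-\epsilon)J_T/(1-\eta)\rceil$, and let $S=S^+$ be given by Lemma A.2. For $j\le(1-\epsilon)J_T$, that lemma gives $W_S(j)\ge T^{-1/2+c'}$ for some $c'>0$ and all large $T$. Hence (B.3) yields
$$
\max_{j\le(1-\epsilon)J_T}\frac{\omega(v_j)}{|\beta_j|}\le e^{o(m)}\big(e^{-cm}+T^{-c'}\big)\le e^{-cm/2}.\tag{B.4}
$$
The bound on the risk follows from (3).

*Part (ii).* Fix $\eta>0$, and take $S=\{1,\dots,n\}$ with $n=\lceil(1+\eta)n_T\rceil$. For $i>n$,
$$
W_S(i)\le\prod_{l\le n}\rho_l=e^{-an\log n+O(n)}=o(T^{-1/2}).
$$
By (B.3) and Lemma A.1, $\omega(v_j)\le T^{-1/2}\rho_j^{-(1+\eta+o(1))n_T}$, uniformly in $j\le n$. This range includes all $j\le J_T$, because
$$
\frac{n_T}{J_T}=\frac{\mathrm B}{a}=\int_0^1(1-u^a)^{-1/2}du>1.
$$
Apply (3) and let $\eta\to0$.

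*Part (iii).* Part (ii) shows that $\omega(v_j)\to0$ for each $j$, so $v_j\in\mathcal H^I$. By (5), $\mathcal H^I=\mathcal H^S\oplus\operatorname{span}\{\Omega f^*\}$. Thus $P^If^*$ is $\sum_jf(v_j)v_j$ plus a multiple of $\Omega f^*$, and the latter vector is the same throughout $\mathcal P$.

Taking $k=L$ in (5) gives $\omega(\Omega f^*)\le C(\rho_1^L+\sqrt{\alpha L})$. Use (B.4) for the terms with $j\le J_T/2$, and $\omega(\zeta)\le\|\zeta\|$ for the sum of the others. This gives $\omega(P^If^*)\le CJ_T^{1/2-\varsigma}$.

The ratio $L/(T\alpha)$ decays faster than every power of $J_T$, and $(\widehat f-f)P^S=(\widehat f-fP^I)P^S$. The upper bound now follows from (4).

**Lower bounds.** For a sequence $\tau$ with $|\tau_j|\le\delta$, put
$$
h_\tau=\sum_j\beta_j\tau_j\langle v_j,\cdot\rangle,\qquad d(\tau)=\sum_{k\ge0}\Big|\sum_jq_j\tau_j\rho_j^k\Big|.
$$
By (6), the Kullback–Leibler divergence between the samples under $\mathbb P_\tau$ and $\mathbb P_{-\tau}$ equals that between the two laws of $(r_1,\dots,r_T)$. By (7), both covariance matrices dominate the identity, and their difference has operator norm at most $4d(\tau)$.

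The divergence is therefore $\frac12\sum_{i\le T}\{\lambda_i-\log(1+\lambda_i)\}$ for some numbers with $|\lambda_i|\le4d(\tau)$. If $d(\tau)\le1/8$, this is at most $8Td(\tau)^2$. The two slopes differ by $2h_\tau$, and each loss is a seminorm. Pinsker's inequality and Le Cam's two-point bound then give
$$
\mathcal R_T(\ell)\ge\ell(h_\tau)\{1-2\sqrt T\,d(\tau)\}.\tag{B.5}
$$

For a set $S$ with $n$ elements and a number $\Lambda>0$, choose
$$
\tau_i=\frac{\Lambda}{q_i\prod_{l\in S\setminus\{i\}}(\rho_i-\rho_l)}\quad(i\in S),\qquad\tau_i=0\quad(i\notin S).
$$
Partial fractions give
$$
\sum_{i\in S}\frac{q_i\tau_i}{1-\rho_iz}=\frac{\Lambda z^{n-1}}{\prod_{l\in S}(1-\rho_lz)}.
$$
The Taylor coefficients of the right side are nonnegative, so $d(\tau)$ is its value at $z=1$. Hence
$$
|\tau_i|=\frac{\Lambda}{q_iW_S(i)}\quad(i\in S),\qquad d(\tau)=\frac{\Lambda}{\prod_{l\in S}(1-\rho_l)}=\Lambda e^{o(n)}.\tag{B.6}
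$$

*Part (i).* Choose $\eta\in(0,1)$ with $(1+\epsilon)(1-\eta)>1+\eta$. Put $m=\lfloor(1+\epsilon)J_T/(1+\eta)\rfloor$, let $S=S^-$ be given by Lemma A.2, and choose $\Lambda$ so that $\max_i|\tau_i|=\delta$.

For $i\in S$ with $i>(1+\eta)m$, Lemma A.2(b) gives $|\tau_i/\tau_m|\le e^{o(m)-cm}<1$ for large $T$. The maximum is thus attained at an index $i\le(1+\eta)m\le K$, and so $\ell_{\le K}(h_\tau)=\delta$.

The same lemma and the choice of $\eta$ give $\Lambda\le\delta q_mW_S(m)\le T^{-1/2-c'}$ for some $c'>0$. By (B.6), $\sqrt T\,d(\tau)\to0$. Hence (B.5) gives $\liminf\mathcal R_T(\ell_{\le K})\ge\delta$. The guess $\check f(v_j)=\beta_j$ gives the reverse inequality.

*Part (ii).* Take $S=\{1,\dots,n\}$ with $n=\lfloor(1-\eta)n_T\rfloor$, where $\eta>0$ is small enough that $n\ge J_T$ for large $T$. Put
$$
\Lambda=T^{-1/2}n^{-1}\prod_{l\le n}(1-\rho_l),
$$
so that $\sqrt T\,d(\tau)=1/n$. By Lemma A.1 and (B.6),
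$$
\max_i|\tau_i|\le T^{-1/2}\rho_n^{-(1+o(1))n}=T^{-\eta/2+o(1)},
$$
which is eventually below $\delta$. The same two results give $\ell_j(h_\tau)=T^{-1/2}\rho_j^{-(1+o(1))n}$, uniformly in $j\le n$. Apply (B.5) and let $\eta\to0$.

*Part (iii).* Let $n=\lceil2n_T\rceil$. Consider the sequences supported on $\{n+1,\dots,3n\}$ that satisfy
$$
|\tau_j|\le\delta\quad\text{for all }j,\qquad \sum_jq_j\tau_j\rho_j^k=0\quad(0\le k<n).
$$
They form a nonempty compact polytope in $\mathbb R^{2n}$, with at most $n$ independent equality constraints. A vertex $\tau$ therefore has at least $n$ coordinates equal to $\pm\delta$. For this vertex, $\ell_S(h_\tau)\ge cn^{1/2-\varsigma}$, while
$$
d(\tau)\le\sum_jq_j\sum_{k\ge n}\rho_n^k\le C\rho_n^n=T^{-1+o(1)}.
$$
Inequality (B.5) completes the proof. $\square$
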